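# Regret, Risk and Policy Switches in Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the risk-constrained contextual bandit problem of Sun, Dey and Kapoor (2016), the learner competes with mixtures of policies that respect a risk threshold in every round. Their algorithms realize a mixture by drawing a new policy each round. We ask how far regret $R$ and risk violation $V$ can be reduced when the learner may change policy only $S$ times in $T$ rounds, and we answer up to logarithmic factors. With $K$ arms and a large policy class, the achievable pairs are exactly those with

$$R\gtrsim T\sqrt{K/S},\qquad V\gtrsim T(K/S)^{2/3}+\sqrt{KT}\,(T/S)^{1/4},\qquad RV\gtrsim KT^2/S .$$

Thus violation of order $\sqrt T$ requires almost linearly many switches, and polynomially fewer switches force a polynomial trade-off between regret and violation. With only $K$ policies the trade-off disappears and the optimal violation is $KT/S+\sqrt{KT}$. We also determine the frontier for all intermediate class sizes.

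## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, pulls one of $K$ arms, and observes the outcome of that arm alone. When contexts and costs are adversarial, EXP4 (Auer et al., 2002) has regret $O(\sqrt{KT\ln N})$ against a class of $N$ policies. Sun et al. (2016) attach an adversarial *risk* to each arm and require the average risk to stay below a threshold. Comparators that are feasible only on average cannot be matched (Mannor et al., 2009), so they compete with mixtures of policies that are feasible in every round. Their algorithm EXP4.R extends the primal-dual method of Mahdavi et al. (2012). It keeps the regret of EXP4 and has cumulative violation $O(T^{3/4}(K\ln N)^{1/4})$.

Later work has lowered the violation in neighbouring models. Sinha and Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation under full information. Yu et al. (2026) treat signed violation without Slater's condition, and Sarkar and Sinha (2026) obtain square-root rates for contextual bandits through regression. For noisy constraint values, Aggarwal (2026) shows that $\sqrt{T\log T}$ is the optimal signed violation at $O(\sqrt T)$ regret. In these results, regret and violation conflict by at most logarithmic factors.

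This paper concerns a resource that EXP4.R uses freely. It can happen that a mixture is safe although none of its policies is, and EXP4.R obtains this safety by resampling the policy in every round. For the robot that motivates Sun et al., that means handing over between controllers at every step. We limit the number of handovers to $S$. Without constraints, the effect of such a limit is understood. Mini-batching (Arora et al., 2012) gives regret $\tilde O(T\sqrt{K/S})$, and this is optimal (Dekel et al., 2014; Altschuler and Talwar, 2018). One might expect the violation to scale in the same way.

It does not. The table gives the optimal guarantees for constant $K$ and $S=\sqrt T$, up to logarithms.

| Policy class | Regret | Least possible violation |
|---|---|---|
| constant size | $T^{3/4}$ (optimal) | $T^{1/2}$ |
| large | $T^{3/4}$ (optimal) | $T^{3/4}$ |
| large | $T^{a}$, $3/4\le a\le 5/6$ | $T^{3/2-a}$ |
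| large | unrestricted | $T^{2/3}$ |

For large classes, the $T^{3/4}$ violation of EXP4.R is attainable with about $T^{3/8}$ switches and no fewer. Improving it to $\tilde O(\sqrt T)$ is possible, but takes $\tilde\Omega(T)$ switches even if all costs are zero. To our knowledge, these are the first tight bounds for adversarial risk constraints under limited switching.

The lower bounds use the multi-scale random walk of Dekel et al. (2014) and their method of charging information to switches. Restarting that walk in blocks also appears in Gan (2026). The difficulty here is that some mixture must remain exactly feasible in every round, and a learner can profit from noise in the risks. We place independent walks in the Fourier coefficients of the risk as a function of the context. This hides what one policy reveals about the others, without changing any policy's mean risk. The matching algorithm profits from whatever noise remains.

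Sec. 2 fixes the model. Sec. 3 gives the lower bounds. Sec. 4 presents the algorithm and derives the frontier. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $8\le K\le\min\{N,S\}$ and $S\le T$. The symbols $\gtrsim$, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(NT)$, while $O$ hides absolute constants. For real $n\in[K,\min\{N,S\}]$, define

$$R_n=T\sqrt{\frac nS},\qquad D_n=\frac{nT}{S}+\sqrt{nT},\qquad M_n=\frac{KT}{\sqrt{nS}},\qquad V_n=D_n+\mathbb 1\{n<N\}M_n .$$

The parameter $n$ acts as an effective number of arms. Informally, $D_n$ is the violation incurred in testing $n$ policies directly. The term $M_n$ is the violation incurred in learning about the remaining policies through the arms they share.

### 2.2 Risk Constraints with a Switching Budget

The learner knows a threshold $\beta\in[0,1]$ and policies $\pi_1,\dots,\pi_N$, which map contexts to distributions on $[K]$. An oblivious adversary fixes contexts $s_t$, costs $c_t\in[0,1]^K$ and risks $r_t\in[0,1]^K$. Write $g_t[a]=r_t[a]-\beta$. As in Sun et al., we assume

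$$\mathcal P=\Big\{u\in\Delta([N]):\ \sum_j u_j\,\pi_j(s_t)^\top g_t\le0\ \text{ for all }t\Big\}\ne\emptyset .$$

In round $t$ the learner deploys a policy $j_t$. The context is then revealed, an arm $a_t\sim\pi_{j_t}(s_t)$ is pulled, and the learner sees $a_t$, $c_t[a_t]$ and $r_t[a_t]$. An *$S$-switch learner* has $j_t\ne j_{t-1}$ at most $S$ times on every run. EXP4.R is a $T$-switch learner. We do not add the uniform policy to the class, since that would let the learner change arms without switching. Sun et al. use that policy only for their high-probability variant.

The expected regret and violation are

$$\mathrm{Reg}=\max_{u\in\mathcal P}\mathbb E\sum_t\Big(c_t[a_t]-\sum_ju_j\pi_j(s_t)^\top c_t\Big),\qquad \mathrm{Viol}=\mathbb E\sum_t g_t[a_t].$$

A pair $R,V\ge1$ is *achievable* if, for every threshold and every class of $N$ policies, some $S$-switch learner has $\mathrm{Reg}\le R$ and $\mathrm{Viol}\le V$ on all sequences with $\mathcal P\neq\emptyset$.

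## 3 Lower Bounds

### 3.1 Construction

**Walks.** Let $\ell=\lfloor\log_2T\rfloor+1$, and let $\rho(t)$ be $t$ with its lowest binary 1 replaced by 0. We use the following fact (Dekel et al., 2014, Lemma 2). Iterating $\rho$ from any $t\le T$ reaches 0 within $\ell$ steps, and for each $t_0$ at most $\ell$ rounds $t\le T$ satisfy $\rho(t)<t_0\le t$.

For an integer $\tau\in[1,T]$, divide time into consecutive *cells* of length $\tau$, the last possibly shorter. The *parent* of $t$ is $\rho(t)$ if this is a round in the same cell, and 0 otherwise. A *$\tau$-walk* has value 0 at time 0. Its value at $t$ is its value at the parent plus an independent $\mathcal N(0,(32\ell)^{-2})$ variable. Different cells are independent, and every value has variance at most $1/(1024\ell)$.

**Policies.** Fix $m\in[K,\min\{N,S\}]$. Put $k=\lfloor K/4\rfloor$, and let $d$ be the least power of two with $kd\ge m/8$. Then $kd\le m/4$, and $d=1$ when $m=K$.

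Contexts are i.i.d. uniform on $F=\mathbb F_2^{\log_2d}$. For $i\in F$ let $\chi_i(s)=(-1)^{i\cdot s}$. Arms are triples $(h,b,\sigma)\in[k]\times\{\pm1\}^2$. Policy $(h,i,\sigma)\in[k]\times F\times\{\pm1\}$ pulls arm $(h,\chi_i(s),\sigma)$. Remaining arms are unused, and remaining policies are duplicates.

**Risks.** Draw a uniform *target* $(h^*,i^*)$, a $\tau$-walk $A$, and $T$-walks $W$ and $A^q$ for $q\in F\setminus\{0\}$, all independently. Take parameters $0\le\epsilon\le\delta\le1/8$ with $\delta>0$. Set $\beta=1/2$ and

$$g_t[h,b,\sigma]=\sigma\Big(\frac\epsilon\delta A_t+Z_t\Big)+\epsilon\Big(1-\mathbb 1\{h=h^*\}\,b\,\chi_{i^*}(s_t)\Big),\qquad Z_t=\frac1{\sqrt d}\sum_{q\ne0}A^q_t\chi_q(s_t).\tag{1}$$

The equal mixture $u^*$ of policies $(h^*,i^*,+1)$ and $(h^*,i^*,-1)$ has risk exactly $\beta$ in every round.

**Costs.** We use three choices:

- (a) $c_t=0$;
- (b) $c_t[h,b,\sigma]=\frac12+W_t-\sigma A_t$;
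- (c) $c_t[h,b,\sigma]=\frac12+W_t-\delta\mathbb 1\{h=h^*\}$, used only with $m=K$ and $\epsilon=0$.

### 3.2 Analysis of the Construction

**Theorem 3.1.** *Let $\vartheta=2^{-10}\ell^{-3/2}$. If $(R,V)$ is achievable, then for every $m\in[K,\min\{N,S\}]$,*

$$\text{(a)}\ \ V\ge\frac{\vartheta^2}{288}\min\{D_m,M_m\},\qquad \text{(b)}\ \ \frac R{R_m}+\frac V{M_m}\ge\frac\vartheta{12},\qquad \text{(c)}\ \ R\ge\frac{\vartheta}{12}R_K .$$

*These bounds hold already for deterministic policies, and (a) holds with zero costs.*

*Proof sketch.* Following the target shifts the observed value of $A$. Following another policy of the same group shifts one walk $A^q$. Shifts are detectable only through switches and cell boundaries, so the learner spends a constant fraction of its time off target, where the last term of (1) has mean $\epsilon$.

The term $Z_t$ averages to zero over the context, so the learner can compensate only by correlating $\sigma$ with $A_t$. In (a), cells are so short that $S$ switches recover little. In (b), every unit of risk recovered this way adds $\delta/\epsilon$ to the cost. Part (c) is the known unconstrained bound. Appendix A has the full proof. ∎

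## 4 A Matching Upper Bound

### 4.1 Algorithm

We first design a learner that may *abstain*, meaning that it sees the context but incurs nothing in that round. Rounds that it declines are offered to a second copy, then to a third, and so on. This is valid because a mixture that is feasible in every round remains feasible on every subsequence.

In each round, a copy draws *advice* $e_t(j)\sim\pi_j(s_t)$ for all $j$. If it follows policy $j$, then $e_t(j)$ is the arm pulled. The copy works in blocks of $B\le T$ rounds, where $B$ is a power of two, and keeps its weights $w\in\Delta([N])$ fixed within a block. Put

$$L=3+\log_2T,\qquad \Gamma=\mathbb 1\{n<N\}\,K^2B^2/n .$$

A *piece* $p$ consists of a policy $j$, an interval $J$ of the block, and a cap $H_p$ with $|J|\le H_p\le B$. We write $w_p=w_j$ and $y(p)=\sum_{t\in J}y_t[e_t(j)]$. To *watch* $p$ is to follow $j$ throughout $J$.

**Lemma 4.1.** *Fix positive weights $w$ and the advice in a block. For each policy, the block can be partitioned into pieces with the following properties.*

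1. *The pieces containing round $t$, and their caps, are determined by $w$ and the advice before $t$.*
2. *$\sum_pw_p\le L$.*
3. *Suppose at most one piece is watched, piece $p$ with probability $w_p/(3L)$. For any $y_t\in[-1,1]^K$, the advice and the watched values yield unbiased estimates $\hat Y_j\ge-13LnB$ of $\sum_ty_t[e_t(j)]$ such that*
$$\mathbb E\sum_jw_j\hat Y_j^2\le64L^2\Big(n\sum_pw_p\frac B{H_p}y(p)^2+nB+\Gamma\Big).$$

Ordinary importance weighting gives a second moment of order $KB^2$. The lemma replaces this by $nB+\Gamma$ plus a term in the squared piece totals, which the algorithm will cancel. The estimator interpolates between importance weighting and the least-squares estimator for linear bandits (Dani et al., 2007). The partition removes policies of high leverage, in the spirit of Dunagan and Vempala (2004).

Assume $nB\ln N\le T$, and set

$$\bar R=\sqrt{nTB\ln N},\qquad \bar V=\max\Big\{nB\ln N,\ \sqrt{nT\ln N},\ \sqrt{\Gamma T\ln N/B}\Big\}\le\bar R,$$

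$$\Lambda_m=e^m\frac{\bar R}{\bar V},\qquad \Delta=2^{18}L\bar V,\qquad \theta_0=\frac{n\ln N}{4\bar V}\le\frac1{4B},\qquad \mu_m=\frac{\ln N}{2^{14}L^2\Lambda_m\bar V}.$$

The multiplier is $\lambda(x)=\Lambda_0e^{x/\Delta}$ for $x\ge0$ and $\lambda(x)=\Lambda_0/(1-x/\Delta)$ for $x<0$. Its exponential branch follows Sinha and Vaze (2024).

> **Algorithm 1** (one abstaining copy). Start epoch $m=1$ with $x=0$ and uniform $w$. In each block:
>
> 1. Set $\lambda=\lambda(x)$ and $\theta=\theta_0\lambda/\max\{\lambda,\Lambda_0\}$.
> 2. Select at most one piece, choosing $p$ with probability $w_p/L$. Draw a uniform mode in $\{1,2,3\}$ and a uniform $\zeta\in[0,1]$.
> 3. Number the rounds of the selected piece $t=1,2,\dots$. Let $H$ be its cap and $G_t$ the sum of its first $t$ values of $g$. Put $\omega_t=1-\frac{t-1}{2H}$ and $\alpha=\theta B/H$. Follow its policy
>    - in mode 1, throughout the piece (the piece is watched);
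>    - in mode 2, as long as $\zeta\le\omega_t(1-\alpha G_{t-1})$;
>    - in mode 3, in those rounds of the piece with $\zeta>\omega_t$.
>
>    Abstain in all other rounds.
> 4. Let $\hat C$ and $\hat X$ be the estimates of Lemma 4.1 for $c$ and $g$. Update $w_j\propto w_j\exp(-\mu_m(\hat C_j+\lambda\hat X_j))$.
> 5. Add to $x$ the sum $v$ of $g_t[a_t]$ over the rounds played. If $x>m\Delta$, increase $m$ and reset $x$ and $w$.

Step 2 needs no knowledge of the future. Draw a uniform point of $[0,1]$, and allot disjoint subintervals of length $w_p/L$ to the pieces as they begin. Mode 2 resembles the shrinking dartboard of Geulen et al. (2010). Mode 3 offsets its baseline rate of quitting, so that only the response to observed risk remains.

### 4.2 Analysis of Algorithm 1

Let $C_j$ and $X_j$ be the block totals of $c_t[e_t(j)]$ and $g_t[e_t(j)]$. Writing $h$ for the length of piece $p$, define

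$$E_p=G_h^2+\frac1{H_p}\sum_{t<h}G_t^2,\qquad \mathcal E=\sum_pw_p\frac B{H_p}E_p,\qquad \kappa=\frac2{3L}.$$

**Lemma 4.2.** *Condition on the past and on the block's advice. Each round is played with probability at least $1/(3L)$. Given $\bar c_t\in[0,1]$, let $\varrho$ be the sum of $c_t[a_t]-\bar c_t$ over the rounds played. Then*

$$\mathbb Ev\le\kappa\Big(w^\top X-\frac{\theta\mathcal E}8+\frac{\theta BL}4\Big),\qquad \mathbb E\varrho\le\kappa\Big(w^\top C-\sum_t\bar c_t+\frac{\theta B}2\sqrt{L\mathcal E}\Big),\qquad \mathbb Ev^2\le\frac{\mathcal E}L .$$

**Theorem 4.3.** *For every $n\in[K,\min\{N,S\}]$ there is an $S$-switch learner with*

$$\mathrm{Reg}=O(\log^5T)\,R_n\sqrt{\ln N},\qquad \mathrm{Viol}=O(\log^7T)\Big(V_n\sqrt{\ln N}+\frac{nT}S\ln N\Big).$$

*Proof sketch.* The negative term $-\theta\mathcal E/8$ pays for three things: the piece totals in the estimator's variance, the fluctuation of the multiplier, and part of the extra cost of quitting early. What remains in epoch $m$ is of order $L\Lambda_m\bar V$. Completing an epoch produces enough negative regret to cover the next one. Regret is at least $-T$, so there are logarithmically many epochs in expectation. Finally, $O(\log^2T)$ copies leave at most one unplayed round in expectation. Appendices B and C have the full proof. ∎

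### 4.3 The Frontier

**Theorem 4.4.** *Up to factors polylogarithmic in $NT$, a pair $(R,V)$ is achievable if and only if $R\ge R_n$ and $V\ge V_n$ for some $n\in[K,\min\{N,S\}]$.*

*Proof.* Sufficiency is Theorem 4.3. For necessity, put $\eta=\vartheta^2/600$. Let $n$ be the least admissible $m$ with $\eta M_m\le V$, or $n=\min\{N,S\}$ if there is none.

If $n>K$, continuity gives $V\le\eta M_n$. Theorem 3.1(a) then forces $V\ge\eta D_n$, and (b) forces $R\ge\vartheta R_n/24$. If $n=K$, the same two bounds follow from (a) and (c), because $D_K\le2M_K$.

It remains to check $V\ge\eta M_n$ when $n<N$. This holds by definition unless no $m$ qualified. In that case $n=S$, and $M_S\le T\le D_S$. ∎

For $N=K$ the frontier is the single point $\big(T\sqrt{K/S},\ KT/S+\sqrt{KT}\big)$. Large classes behave differently.

**Corollary 4.5.** *If $N>S$, then up to polylogarithmic factors $(R,V)$ is achievable if and only if*

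$$R\ge T\sqrt{K/S},\qquad V\ge T(K/S)^{2/3}+\sqrt{KT}\,(T/S)^{1/4},\qquad RV\ge KT^2/S .$$

*Proof.* Let $n^*=\min\{(K^2S)^{1/3},K\sqrt{T/S}\}\in[K,S]$. Then $M_{n^*}\le D_{n^*}\le2M_{n^*}$, and $M_{n^*}$ is the larger of the two terms in the stated bound on $V$. Since $D_n$ increases and $M_n$ decreases, $V_n\ge M_{n^*}$ for all $n$. Also $R_n\ge R_K$ and $R_nM_n=KT^2/S$. This proves necessity. For sufficiency take $n=\min\{n^*,R^2S/T^2\}$. Then $R_n\le R$ and $V_n\le3M_n\le3V$. ∎

## 5 Conclusion

We have determined the achievable regret and risk violation under a budget of policy switches. With $S=T$, both can be $\sqrt{KT\ln N}$ up to powers of $\log T$. With polynomially fewer switches and a large class, no learner is optimal for both. If the budget itself is charged as risk, Corollary 4.5 shows that the least value of $S+V$ for large classes is $K^{2/5}T^{3/5}$ up to logarithms. The corresponding rate for regret with switching costs is $K^{1/3}T^{2/3}$.

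Our guarantees hold in expectation, against an oblivious adversary, for learners that deploy a policy before seeing the context. We have not optimized the logarithmic factors. High-probability versions and oracle-efficient implementations are left open.

# Appendix

## A Proof of Theorem 3.1

Take a learner achieving $(R,V)$ for the policies of Sec. 3.1. Extend it arbitrarily to all real-valued feedback, and freeze it after its $S$-th switch. This does not change its behaviour on legal instances. Write $j_t=(h_t,i_t,\sigma_t)$ and $I_t=\mathbb 1\{(h_t,i_t)=(h^*,i^*)\}$.

**Range of the values.** Given the contexts, each of $A_t,W_t,Z_t$ is a centred Gaussian of variance at most $1/(1024\ell)$. It exceeds $1/8$ in absolute value with probability at most $2e^{-8\ell}\le2T^{-8}$. Outside an event of probability $6T^{-7}$, all costs and risks therefore lie in $[0,1]$ and the instance is legal.

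The violation and the regret against $u^*$ have $L^2$ norm at most $T$. By Cauchy–Schwarz, the exceptional event contributes at most 1 to either expectation. On the random instance, the expected regret against $u^*$ is thus at most $2R$, and the expected violation is at most $2V$.

**Lemma A.1.** *With any of the three cost choices, $\mathbb E\sum_t(1-I_t)\ge T/4$ provided that*

$$\delta^2(S+T/\tau)\le\vartheta^2m\qquad\text{and}\qquad\epsilon^2mS\le\vartheta^2K^2.\tag{2}$$

*Proof.* Define the shifted walks

$$\tilde A_t=A_t-\sigma_t\delta I_t,\qquad \tilde W_t=W_t-\delta I_t,\qquad \tilde A^q_t=A^q_t-\sigma_t\epsilon\sqrt d\,\mathbb 1\{h_t=h^*,\ i_t+i^*=q\}.$$

Since $\chi_i\chi_{i^*}=\chi_{i+i^*}$, the observed value of $g$ is

$$\epsilon+\sigma_t\Big(\frac\epsilon\delta\tilde A_t+\frac1{\sqrt d}\sum_{q\ne0}\tilde A^q_t\chi_q(s_t)\Big).$$

The observed cost is $0$ in case (a), $\frac12+\tilde W_t-\sigma_t\tilde A_t$ in case (b), and $\frac12+\tilde W_t$ in case (c). So the run is a function of the learner's random seed, the contexts and the shifted walks, and this function does not involve the target. Let $P_z$ be the law of these data under target $z$. Let $P_0$ be their law with all shifts removed.

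Given the seed and the past, each shifted walk has a Gaussian next value. Its mean is the shifted walk's value at the parent, plus the difference between the shifts at $t$ and at the parent. By the chain rule, $\mathrm{KL}(P_0\|P_z)$ equals $512\ell^2$ times the $P_0$-expected sum of these squared differences, over all rounds and walks.

A difference can be nonzero only if $t$ has parent 0 or the policy at $t$ differs from the policy at its parent. In either case $(\rho(t),t]$ contains a switch or the first round of a cell. The number of such $t$ is at most $2\ell(S+T/\tau)$ for a $\tau$-walk, and at most $2\ell S$ for a $T$-walk.

For a given walk and round, at most one target produces a nonzero shift. Summed over targets, the squared difference is therefore at most $4\delta^2$ for each of $\tilde A$ and $\tilde W$, and at most $4\epsilon^2d$ for each $\tilde A^q$. Using $kd\ge m/8$ and $d/k\le16m/K^2$,

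$$\frac1{kd}\sum_z\mathrm{KL}(P_0\|P_z)\le\frac{512\ell^3}{kd}\Big(16\delta^2(S+T/\tau)+8\epsilon^2d^2S\Big)\le2^{16}\ell^3\Big(\frac{\delta^2(S+T/\tau)}m+\frac{\epsilon^2mS}{K^2}\Big)\le\frac18 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Under $P_0$, the fraction of rounds spent on $z$ averages to $1/(kd)\le1/2$ over $z$. Hence the expected fraction of rounds on target is at most $3/4$. ∎

The context $s_t$ is independent of $j_t$, the walks and the target, and nontrivial characters have mean zero. Under (2), equation (1) and Lemma A.1 therefore give

$$2V\ge\mathbb E\sum_tg_t[a_t]\ge\frac\epsilon\delta\,\mathbb E\sum_t\sigma_tA_t+\frac{\epsilon T}4.\tag{3}$$

**Part (a).** Use costs (a), with

$$\delta=\epsilon=\frac{\vartheta^2\min\{D_m,M_m\}}{18T},\qquad \tau=\Big\lceil\frac{\epsilon T}{8S}\Big\rceil .$$

Then $S+T/\tau\le\min\{2T,9S/\epsilon\}$ and $\epsilon\le\frac{\vartheta^2}9\max\{m/S,\sqrt{m/T}\}$. These imply the first condition in (2). The second follows from $\epsilon\le\vartheta M_m/T$.

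Let $\sigma'_t$ be the sign deployed in the first round of the cell containing $t$. It is independent of $A$ on that cell, so $\mathbb E\sigma_t'A_t=0$. We have $\sigma_t\ne\sigma'_t$ in at most $S(\tau-1)\le\epsilon T/8$ rounds. Also,

$$\mathbb E\max_t|A_t|\le\sqrt{2\ln(2T)/(1024\ell)}\le1/2 .$$

Thus $\mathbb E\sum_t\sigma_tA_t\ge-\epsilon T/8$, and (3) gives $V\ge\epsilon T/16$.

**Part (b).** Use costs (b), with $\tau=T$, $\delta=\vartheta\sqrt{m/(2S)}$ and $\epsilon=\delta K/m$. Then (2) holds. The regret against $u^*$ is $-\sum_t\sigma_tA_t$, so (3) gives

$$2V+\frac{2K}mR\ge\frac{\epsilon T}4=\frac{\vartheta M_m}{4\sqrt2}.$$

Divide by $2M_m$ and use $M_m=KR_m/m$.

**Part (c).** Use costs (c), with $m=K$, $\tau=T$, $\epsilon=0$ and $\delta=\vartheta\sqrt{K/(2S)}$. The regret against $u^*$ is $\delta\sum_t(1-I_t)$, so $2R\ge\delta T/4$. ∎

## B Proofs of the Block Lemmas

### B.1 Proof of Lemma 4.1

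We treat $n<N$ first.

**The pieces.** Call the dyadic subintervals $Q$ of the block *nodes*. Every policy enters the root in the first round. A policy that enters $Q$ is a *member* of $Q$ until it exits or $Q$ ends.

Let $P_Q(t,a)$ be the total weight of the members of $Q$ in round $t$ whose advice is $a$. Each member $j$ has a clock, which starts at zero on entry and increases by $1/P_Q(t,e_t(j))$ in round $t$. The member *exits* at the end of the first round in which its clock exceeds $2KB$. It then enters each half of $Q$ that still has rounds left, at the first such round.

Each period of membership in $Q$ is a piece with cap $|Q|$. The pieces of a policy partition the block, and property 1 holds.

The weighted sum of all clocks in $Q$ grows by at most $K$ per round. So the weight exiting $Q$ is at most $|Q|/(2B)$, and the weight entering any node $Q$ is at most $|Q|/B$. Summing over nodes gives

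$$\sum_pw_p\le L,\qquad\sum_pw_p\frac B{H_p}\le2B.\tag{4}$$

**The estimator.** Fix $Q$, and index vectors by the pairs $(t,a)$ with $P_Q(t,a)>0$. For a policy $j$ entering $Q$, let $\psi_j$ be the indicator of the pairs $(t,e_t(j))$ along its piece. Let $\phi_j$ be $\psi_j$ with the coordinate of the exit round, if there is one, set to zero. Define

$$P=\sum_jw_j\,\mathrm{diag}(\psi_j)=\mathrm{diag}(P_Q),\qquad\gamma=\frac{2K|Q|}n,\qquad\mathbf A=\sum_jw_j\phi_j\phi_j^\top+\gamma P .$$

Watching the piece of $i$ in $Q$ reveals $z_i=\phi_i\phi_i^\top y+\gamma\,\mathrm{diag}(\psi_i)y$. Note that $\sum_iw_iz_i=\mathbf Ay$. The estimate $\hat Y_j$ is the sum of three terms, of which the first two are zero unless the stated event occurs.

- (I) $3L\,\phi_j^\top\mathbf A^{-1}z_i$, if the piece of $i$ is watched in a node that $j$ enters.
- (II) $3L(1+y_t[a])/P_Q(t,a)$, if $j$ exits $Q$ at coordinate $(t,a)$ and a piece of $Q$ containing that coordinate is watched.
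- (III) $-\nu_j$, where $\nu_j\le B$ is the number of exits of $j$ in the block.

Term (I) is unbiased for the total over non-exit rounds. The event in (II) has probability $P_Q(t,a)/(3L)$, so (II) and (III) together are unbiased for the total over exit rounds.

**Range.** The exit rule gives $\phi_j^\top P^{-1}\phi_j\le2KB$. Since $\mathbf A\succeq\gamma P$, Cauchy–Schwarz yields

$$|\phi_i^\top\mathbf A^{-1}\phi_j|\le nB/|Q|.\tag{5}$$

Put $f=\mathbf A^{-1}\phi_j$. Then $\gamma Pf=\phi_j-\sum_iw_i\phi_i(\phi_i^\top f)$, and hence

$$\gamma|f(t,a)|\le\frac{\phi_j(t,a)}{P_Q(t,a)}+\frac{nB}{|Q|}.$$

It follows that $|f^\top z_i|\le nB+2KB+nB\le4nB$. Term (II) is nonnegative, so $\hat Y_j\ge-12LnB-B\ge-13LnB$.

**Second moment.** Write $\mathcal Y=\sum_pw_p(B/H_p)y(p)^2$. By (5),

$$\sum_jw_j(\phi_j^\top\mathbf A^{-1}z_i)^2\le z_i^\top\mathbf A^{-1}z_i\le\frac{2nB}{|Q|}(\phi_i^\top y)^2+2\gamma\,\psi_i^\top P^{-1}\psi_i .$$

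For the piece $p$ of $i$ we have $(\phi_i^\top y)^2\le2y(p)^2+2$. Moreover $\sum_iw_i\psi_i^\top P^{-1}\psi_i\le K|Q|$ and $\sum_Q|Q|^2\le2B^2$. Together with (4), these bound the $w$-weighted second moments of the three terms:

- for (I), by $3L(4n\mathcal Y+8nB+8\Gamma)$;
- for (II), by $12L\sum_QK|Q|\le12L^2KB$;
- for (III), by $B\sum_jw_j\nu_j\le BL$.

Since $L\ge3$ and $K\le n$, three times their sum is at most $64L^2(n\mathcal Y+nB+\Gamma)$.

**The case $n=N$.** Let $H_j$ be the largest power of two not exceeding $\min\{B,\max\{1,NBw_j\}\}$. Cut the block for $j$ into intervals whose length and cap are $H_j$. Then $\sum_pw_p\le\sum_j(w_j+2/N)=3$.

If $NBw_j\ge1$, let $\hat Y_j=3Ly(p)/w_j$ when a piece $p$ of $j$ is watched, and 0 otherwise. Since $H_j\le NBw_j$, these estimates are at least $-3LNB$. Their weighted second moment is at most $3LN\mathcal Y$.

If $NBw_j<1$, the pieces of $j$ are single rounds. Let $\hat Y_j$ be $-B$, plus $3L(1+y(p))/w_j$ when a piece $p$ of $j$ is watched. The weighted second moment of these estimates is at most $24LNB+2B$. Both kinds of estimate are unbiased, and the claimed bounds follow. ∎

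### B.2 Proof of Lemma 4.2

Each round lies in exactly one piece of each policy. So mode 1 alone plays it with probability $1/(3L)$.

Condition on selecting a piece of length $h$ and cap $H$, with values $g_1,\dots,g_h$. Put $q_t=\omega_t(1-\alpha G_{t-1})$. Then $q_1=1$. Since $\alpha\le1/(4H)$, we have $q_t>0$ and

$$q_t-q_{t+1}=\frac{1-\alpha G_{t-1}}{2H}+\omega_{t+1}\alpha g_t\in[0,1/H].$$

Thus mode 2 plays round $t$ with probability $q_t$. Averaged over modes, round $t$ is played with probability

$$\frac{1+q_t+(1-\omega_t)}3=\frac{2-\alpha\omega_tG_{t-1}}3.\tag{6}$$

Using $2G_{t-1}g_t=G_t^2-G_{t-1}^2-g_t^2$ and summing by parts,

$$\sum_{t\le h}\omega_tG_{t-1}g_t=\frac12\Big(\omega_hG_h^2+\frac1{2H}\sum_{t<h}G_t^2-\sum_{t\le h}\omega_tg_t^2\Big)\ge\frac{E_p}4-\frac H2 .$$

Multiply (6) by $g_t$, sum over $t$, and average over pieces with probabilities $w_p/L$. This gives the bound on $\mathbb Ev$.

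For $\varrho$, use $|c_t[a]-\bar c_t|\le1$ and $\sum_{t<h}|G_t|\le H\sqrt{E_p}$. The $\alpha$-term of (6) then contributes at most

$$\frac{\kappa\theta B}2\sum_pw_p\sqrt{E_p}\le\frac{\kappa\theta B}2\sqrt{L\mathcal E}.$$

Finally we bound $v^2$. In mode 1, $v=G_h$. In mode 2, either $v=G_h$, or the copy stops after $t<h$ rounds and $v=G_t$; each such $t$ has probability at most $1/H$. In mode 3, the copy starts in round $t+1$ with probability $1/(2H)$ for each $1\le t<h$, giving $v=G_h-G_t$, and otherwise $v=0$. In every mode $\mathbb Ev^2\le E_p$. Averaging over pieces gives $\mathbb Ev^2\le\mathcal E/L$. ∎

## C Proof of Theorem 4.3

### C.1 One Copy

Run Algorithm 1 on any fixed sequence of at most $T$ rounds on which $u$ is feasible. Complete the last block with rounds in which $c=g=0$. There are at most $2T/B$ blocks. Put $\bar c_t=\sum_ju_j\pi_j(s_t)^\top c_t$ and $\Phi(x)=\int_0^x\lambda$. We show that

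$$\mathbb E\sum_{\text{blocks}}\varrho\le O(\bar R\log^2T),\qquad\mathbb E\sum_{\text{blocks}}v\le O(\bar V\log^3T).\tag{7}$$

Consider a block of epoch $m$, so that $\lambda\le\Lambda_m$. Condition on the past and on the block's advice. Write $\hat\ell=\hat C+\lambda\hat X$ and $U=(B/T)\Lambda_m\bar V$.

*Estimator.* The piece-total sum in Lemma 4.1 is at most $\mathcal E$ for $g$ and at most $B^2$ for $c$. Also $\Gamma\le nB^2$. Hence

$$\mu_m\mathbb E\sum_jw_j\hat\ell_j^2\le\frac{\ln N}{128\Lambda_m\bar V}\Big(3nB^2+\lambda^2(n\mathcal E+nB+\Gamma)\Big)\le\frac{\lambda\theta\mathcal E}{32}+\frac{5U}{128}.$$

The last step uses $\theta\ge\theta_0\lambda/\Lambda_m$, the identity $nB^2\ln N=\bar R^2B/T$, and $\max\{nB,\Gamma\}\ln N\le\bar V^2B/T$.

*Quitting.* By the AM–GM inequality and $\theta/\lambda\le\theta_0/\Lambda_0$,

$$\frac{\theta B}2\sqrt{L\mathcal E}\le\frac{\lambda\theta\mathcal E}{32}+\frac{2\theta B^2L}\lambda\le\frac{\lambda\theta\mathcal E}{32}+\frac{LU}2 .$$

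Since $nT\ln N\le\bar V^2$, we also have $\lambda\theta BL/4\le LU/16$.

*Multiplier.* On both branches $\lambda'(x)=\lambda\theta/(\theta_0\Delta)$, and $\ln\lambda'$ is $(2/\Delta)$-Lipschitz. We have $|v|\le B\le\Delta/4$ and $\theta_0\Delta\ge2^{16}$. Taylor's theorem and Lemma 4.2 give

$$\mathbb E[\Phi(x+v)-\Phi(x)]\le\lambda\mathbb Ev+\frac{\lambda\theta}{\theta_0\Delta}\mathbb Ev^2\le\lambda\mathbb Ev+\frac{\kappa\lambda\theta\mathcal E}{16}.$$

Combine these bounds with Lemma 4.2. The multiples of $\kappa\lambda\theta\mathcal E$ cancel, because $\frac1{32}+\frac1{32}+\frac1{16}=\frac18$. By unbiasedness of $\hat\ell$,

$$\mathbb E[\varrho+\Phi(x+v)-\Phi(x)]\le\kappa\,\mathbb E\Big[(w-u)^\top\hat\ell-\mu_m\sum_jw_j\hat\ell_j^2\Big]+\kappa\Big(u^\top C-\sum_t\bar c_t+\lambda u^\top X\Big)+\kappa LU.\tag{8}$$

The middle term has nonpositive mean over the advice, because $u$ is feasible and $\lambda$ is fixed before the block.

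Lemma 4.1 and $\Lambda_m\ge1$ give $\mu_m\hat\ell_j\ge-26\mu_m\Lambda_mLnB\ge-1$. So the standard exponential-weights bound applies; it follows from $e^{-z}\le1-z+z^2$ for $z\ge-1$. It says that on every run, the sum over an epoch of $(w-u)^\top\hat\ell-\mu_m\sum_jw_j\hat\ell_j^2$ is at most $\ln N/\mu_m$.

Let $m^*$ be the last epoch containing a block, and let $x_m$ be the final value of $x$ in epoch $m$, with $x_m=0$ for $m>m^*$. Whether a block belongs to epoch $m$ is known before it begins. Summing (8) over such blocks gives

$$\mathbb E\Big[\sum_{\text{epoch }m}\varrho+\Phi(x_m)\Big]\le\kappa(2^{14}L^2+2L)\Lambda_m\bar V\Pr(m\le m^*)\le\frac{\Delta\Lambda_m}{16}\Pr(m\le m^*).$$

For $m<m^*$ we have $\Phi(x_m)\ge\Lambda_0\Delta(e^m-1)\ge\Lambda_0\Delta e^m/2$. For the last epoch, $\Phi(x_{m^*})\ge-\Lambda_0\Delta\ln(1+T)$. Put $\Xi=\sum_{1\le m<m^*}e^m$, so that $\sum_{1\le m\le m^*}e^m=e(1+\Xi)$. Summing over $m$ and using $e/16\le1/4$,

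$$\mathbb E\sum_{\text{blocks}}\varrho+\frac{\Lambda_0\Delta}4\,\mathbb E\,\Xi\le\Lambda_0\Delta\Big(\frac14+\ln(1+T)\Big).$$

Since $\Lambda_0\Delta=2^{18}L\bar R$, this proves the first half of (7).

Since $\sum\varrho\ge-T$, the same inequality gives $\mathbb Ee^{m^*}=O(T)$. By Markov's inequality $\Pr(m^*\ge m)=O(Te^{-m})$, so $\mathbb E(m^*)^2=O(\log^2T)$. The total violation is

$$\sum_mx_m\le\sum_{m\le m^*}(m\Delta+B)\le2\Delta(m^*)^2 ,$$

which proves the second half of (7).

### C.2 Removing Abstention

Use $k_0=\lceil3L\ln T\rceil$ independent copies, and let $B$ be the least power of two with $B\ge4k_0T/S$. If $nB\ln N>T$, both claimed bounds are at least of order $T$, and any fixed policy satisfies them. So assume $nB\ln N\le T$.

Offer each round to the copies in order until one plays it. By property 1 of Lemma 4.1, this is decided before the context is revealed. If no copy plays, keep the current policy, which is arbitrary at the start. Each copy counts only the rounds offered to it, and receives costs and risks only from the rounds it plays.

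**Regret and violation.** The set of rounds offered to a copy depends only on the instance and on the randomness of earlier copies. Conditioned on that randomness, it is a fixed sequence on which every $u\in\mathcal P$ is feasible. So (7) applies to each copy.

By Lemma 4.2, the expected number of rounds declined by all copies is at most $T(1-\frac1{3L})^{k_0}\le1$. Therefore

$$\mathrm{Reg}\le O(k_0\bar R\log^2T),\qquad\mathrm{Viol}\le O(k_0\bar V\log^3T).$$

Substituting $B\le8k_0T/S$ and $k_0=O(\log^2T)$ gives the stated bounds.

**Switches.** Call the rounds played by one copy in one of its blocks a *visit*. There are at most $2k_0T/B\le S/2$ visits. Each follows a single policy and is consecutive among the rounds offered to its copy, so only an earlier copy can interrupt it.

Suppose two successive played rounds belong to different visits. Then the first round ends its visit or the second begins its visit. Otherwise each visit would interrupt the other, and each of the two copies would be earlier than the other. Every switch can thus be charged to a distinct beginning or end of a visit, so there are at most $S$ switches. ∎
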